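\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sampling Graphlets of Two-layer Networks with Optimal Query Complexity: A Survey-and-Walk Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concentrations of 3-node graphlets describe how the layers of a network interact. Jiao, Xue, Chen and Xu estimated them when one layer can be crawled and the other only lists the neighbors of visited nodes. Their error bound asks for at least order $tm\Delta\ln m/(\epsilon^2F)$ steps. Here $m$ and $t$ are the edge count and relaxation time of the crawlable layer, $\Delta$ is the maximum degree, $F$ is the number of copies of the graphlet, and $\epsilon$ is the relative error. We replace this bound by one that is optimal up to a constant factor, for all fourteen graphlets and jointly in $m$, $t$, $F$, $\epsilon$ and the maximum degree of the restricted layer, under explicit upper limits on $F$. Our algorithm counts the crowded parts of the network exactly and samples only the rest. The cost of a rare graphlet falls to $tm/(\epsilon F^{1/2})$ if it has two crawlable edges and to $tm/(\epsilon^{4/3}F^{2/3})$ if it has three, plus the cost of normalization. Both rates beat the usual $\epsilon^{-2}$ law. The matching lower bound holds for every adaptive crawler.
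\end{abstract}

\section{Introduction}
People who hold accounts on two social platforms tie those platforms into a two-layer network. The local structure of such a network is described by its \emph{graphlets}, the small connected induced subgraphs whose edges are colored by layer. The share of each graphlet among all of them is its \emph{concentration}.

Jiao \emph{et al.} \cite{jiao} asked how to estimate 3-node concentrations when the layers have different access rules. One layer, colored blue, can be crawled. The other, colored red, shows the friends of a visited user but cannot be explored further. Their main theorem bounds the number of steps that a restricted random walk needs. This paper asks how many queries the \emph{best} crawler needs.

\textbf{Challenges.} Copies of a graphlet may crowd into regions that a walk seldom enters. The number of visits to those regions then dominates the variance of any sample average. Counting such regions exactly would remove this variance, but they must first be found within the budget. An exact count must also be converted to the scale of a sample average, and that scale depends on the unknown size of the network.

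\subsection{Related work}
\noindent\textbf{Random Walk Sampling of Graphlets.}
Chen \emph{et al.} \cite{chen16} proved Chernoff-type bounds for single-layer graphlet walks, and Chen and Lui \cite{chenlui} made use of the neighbor lists seen along a walk. The two-layer bound of \cite{jiao} is of the same kind. For a graph with $F$ triangles, Bera and Seshadhri \cite{bera} obtained $\tilde O(\epsilon^{-2}(t_{\rm mix}mc_{\max}/F+m\alpha/F+t_{\rm mix}\sqrt m))$ queries, where $c_{\max}$ is the largest number of triangles on an edge and $\alpha$ is the degeneracy. Their queries are weaker than ours. A recent survey \cite{survey} lists better random walk algorithms for triangles as an open direction.

\noindent\textbf{Counting with Independent Samples.}
Given uniform random edges and full neighbor lists, T\v{e}tek and Thorup \cite{tetek} count triangles with $\tilde O(m/(\epsilon^2F^{2/3}))$ queries and prove a lower bound of $\Omega(m/F^{2/3})$. A crawler can imitate their algorithm at the price of a factor $t_{\rm mix}$. This is the best earlier bound in terms of $m$ and $F$ that we know. Rates better than $\epsilon^{-2}$ are known under independent sampling for edge counts \cite{tetek,beretta} and degree moments \cite{fan}.

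Our algorithm borrows three ideas. Charging a copy to its least crowded edge is due to Kallaugher \emph{et al.} \cite{kmpv}, in the tradition of Chiba and Nishizeki \cite{chiba}. Finding heavy objects through sampled neighbors is the high-degree exploration of \cite{tetek}. Counting a seen node only once, and recovering the scale from the visits to a known set, are both used by Fan and Shin \cite{fan}.

\noindent\textbf{Lower Bounds for Crawling.}
Chierichetti and Haddadan \cite{ch} hide stars behind bottlenecks to bound the cost of estimating node averages. Ben-Hamou \emph{et al.} \cite{bop} slow down an expander to bound the cost of estimating its size by random walks. Our hard networks build on both constructions and on the planting of about $\epsilon^{-2}$ gadgets, as in \cite{fan}.

\subsection{Our Contributions}
\noindent\textbf{A Sharper Error Bound.} Theorem \ref{thm:upper} removes the blue degree from the bound of \cite{jiao}, reduces its factor $\ln m$ to an additive burn-in, and improves the exponent of $\epsilon$. Table \ref{tab:rates} shows the rates for rare graphlets. For triangles it improves the $\epsilon^{-2}$ obtained from \cite{tetek} to $\epsilon^{-4/3}$. The algorithm takes only a budget as input.

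\noindent\textbf{A Matching Lower Bound.} Theorem \ref{thm:lower} shows that each of the four terms of the new bound is necessary. The result covers frequent graphlets as well as rare ones.

\begin{table}[h]
\centering
\caption{Queries for a graphlet with $F\le m$ copies and red degree at most $r$. The last column omits the common term $t\sqrt m/\epsilon+tr/\epsilon^2$.}
\label{tab:rates}
\begin{tabular}{ccc}
\toprule
Blue edges in the graphlet & Threshold in \cite{jiao} is at least & This paper\\
\midrule
1 & $tm\Delta\ln m/(\epsilon^2F)$ & $tmr/(\epsilon^2F)$\\
2 & $tm\Delta\ln m/(\epsilon^2F)$ & $tm/(\epsilon F^{1/2})$\\
3 & $tm\Delta\ln m/(\epsilon^2F)$ & $tm/(\epsilon^{4/3}F^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:form} fixes the model. Section \ref{sec:alg} gives the algorithm and its error bound, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:concl} lists what remains open. Proofs are in the Appendix.

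\section{Problem Formulation}\label{sec:form}
We follow the setting of \cite{jiao}. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only.

\subsection{Network Model}
A network consists of a blue simple graph $(\mathcal V_B,\mathcal E_B)$ and a red simple graph, with the two accounts of a person identified. A node may lie in one layer only, and a pair of nodes may be joined in both. The blue graph is connected and has $m\ge2$ edges. For $v\in\mathcal V_B$, let $b_v$ and $r_v$ be its blue and red degrees. Put $\Delta=\max_v(b_v+r_v)$ and $r=\max\{1,\max_v r_v\}$.

A step of the \emph{lazy walk} samples a uniform blue edge at the current node and crosses it with probability $1/2$. If $\lambda$ is the second largest eigenvalue of this walk, its \emph{relaxation time} is $t=1/(1-\lambda)\ge1$. In stationarity the sampled edge is uniform on $\mathcal E_B$.

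\subsection{Two-layer Graphlets}
Fourteen types of connected 3-node induced subgraphs contain a blue edge. We call these subgraphs \emph{triads}, and we call those of type $j$ its \emph{copies}. Let $C_j$ be the set of copies, and let $|C|=\sum_{j=1}^{14}|C_j|$. The target is the concentration $d_i=|C_i|/|C|$ of a type $i$.

Let $s_j$ be the number of blue edges of type $j$, where a pair joined in both layers counts as blue and as red. There are four types with $s_j=1$, six with $s_j=2$ and four with $s_j=3$. Only type 1 (the blue path) and type 6 (the blue triangle) have no red edge. We write
\[
s=s_i,\qquad F=|C_i|\ge1,\qquad D=\max\{m,F\}.
\]
Let $|C_0|=\sum_v\binom{b_v}{2}$ be the number of \emph{wedges}, that is, pairs of adjacent blue edges. A triad with one, two or three blue edges contains zero, one or three wedges, respectively. Hence
\begin{equation}\label{eq:total}
|C|=|C_0|-2\sum_{j:s_j=3}|C_j|+\sum_{j:s_j=1}|C_j|.
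\end{equation}
By connectivity $m-1\le|C_0|\le3|C|$, so $|C|\ge D/6$.

\subsection{Two-layer Graphlet Sampling}
A \emph{query} to a node returns its blue and red neighbor lists, as in the interface described in \cite{jiao}. A \emph{crawler} is a randomized adaptive algorithm that may query a given seed in $\mathcal V_B$ and any blue neighbor of a queried node. It never follows a red edge. Its cost is its largest possible number of queries.

Once two nodes are queried, every triad containing both is known, together with its type. In particular, querying the ends of a blue edge $e$ reveals the number $c_j(e)$ of copies of type $j$ that contain $e$.

\section{Design of the Sampling Algorithm}\label{sec:alg}
The algorithm runs two independent walks of equal length. The first surveys the network and decides what to count exactly. The second estimates the rest.

\subsection{Survey-and-Walk}
For a type with $s_j=2$, the \emph{items} of a copy are its two blue edges, and each is \emph{opposite} to the other. For $s_j=3$, the items are its three nodes, and each is opposite to the blue edge that avoids it.

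Separately for each such type, every edge sampled by the survey gives one vote to every item that is opposite to it in some copy. Let $N_x$ be the number of votes for item $x$ after $n$ steps. The item is \emph{selected} if $N_x>\frac1n\sum_yN_y$. Fewer than $n$ items are selected per type, and the access rule allows their nodes to be queried.

\begin{algorithm}[h]
\caption{Survey-and-Walk: \textsf{SW}}
\begin{algorithmic}[1]
\REQUIRE seed node, budget $n$
\ENSURE estimated concentrations $\hat d_i$
\STATE Query $n$ nodes by breadth-first search in the blue layer. If this exhausts $\mathcal V_B$, return the exact values.
\STATE Run a lazy walk from the seed. Discard $n$ steps, query both ends of the next $n$ sampled edges, and select items by their votes.
\STATE Let $S$ consist of the nodes of line 1, the ends of these $n$ edges, and the nodes of all selected items. Query all of $S$.
\STATE Run a new lazy walk from the seed. Discard $n$ steps and let $e_1,\dots,e_n$ be the next sampled edges.
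\STATE Return $\hat d_i$ as given by (\ref{eq:rho}) and (\ref{eq:d}).
\end{algorithmic}
\end{algorithm}

\subsubsection{Unbiased Estimator}
Let $A$ be the set of blue edges with an end in $S$. If line 1 does not stop the algorithm, then $n\le|A|\le m$.

A copy is \emph{settled} if at least two of its nodes lie in $S$. The number $K_j$ of settled copies of type $j$ is known exactly, and all their blue edges lie in $A$. The \emph{owner} of a copy $T\in C_j$ is its blue edge with the least value of $c_j$, with ties broken by labels. We call this least value the \emph{load} $\ell(T)$.

For a blue edge $e$, draw a uniform copy $T\in C_j$ containing $e$. If $s_j\ge2$, query its third node, which is a blue neighbor of an end of $e$. The owner of $T$ is now known. Put $Z_j(e)=c_j(e)$ if $T$ is unsettled and owned by $e$. Put $Z_j(e)=0$ otherwise, and also when $c_j(e)=0$. For wedges, put
\[
K_0=\sum_{v\in S}\binom{b_v}2,\qquad Z_0(e)=\sum_{v\in e\setminus S}\frac{b_v-1}2 .
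\]
With fresh draws at each step, the estimators are
\begin{align}
\hat\rho_j&=\frac1n\sum_{l=1}^n\Big(\frac{K_j}{|A|}\,\mathbb I\{e_l\in A\}+Z_j(e_l)\Big),\qquad 0\le j\le14,\label{eq:rho}\\
\hat d_i&=\hat\rho_i\Big/\Big(\hat\rho_0-2\sum_{j:s_j=3}\hat\rho_j+\sum_{j:s_j=1}\hat\rho_j\Big).\label{eq:d}
\end{align}
We return $0$ if the denominator is not positive. The whole algorithm makes $O(n)$ queries.

Fix $S$ and let $e$ be uniform on $\mathcal E_B$. An unsettled copy $T$ is drawn at its owner with probability $1/(m\ell(T))$, and it then contributes $\ell(T)$. Therefore
\begin{equation}\label{eq:moments}
\E Z_j(e)=\frac{|C_j|-K_j}{m},\qquad \E Z_j(e)^2\le\frac{\sigma_j'}m,\qquad\text{where }\ \sigma'_j=\sum_{T\in C_j\text{ unsettled}}\ell(T).
\end{equation}
Both relations also hold for $j=0$ with $\sigma_0'=\sum_{v\notin S}b_v\binom{b_v}2$, because $v$ lies on $b_v$ edges and $(x+y)^2\le2x^2+2y^2$. So in stationarity $\hat\rho_j$ is unbiased for $|C_j|/m$, whatever the survey found. The unknown $m$ cancels in (\ref{eq:d}).

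\subsubsection{Error Bound}
Let $\kappa(x)=\min\{x^{1/s},r\}$ if type $i$ has a red edge, and $\kappa(x)=x^{1/s}$ otherwise. Let $U=\sqrt D$ if $s=1$, and $U=D/\kappa(D)$ if $s\ge2$. Define $Q=Q_1+Q_2+Q_3+Q_4$, where
\begin{equation}\label{eq:Q}
Q_1=\frac{tm\,\kappa(\epsilon^2F)}{\epsilon^2F},\qquad
Q_2=\frac{tmr}{\epsilon^2D},\qquad
Q_3=\frac{tm}{\epsilon\sqrt D},\qquad
Q_4=\min\Big\{\frac{\sqrt{tm}}{\epsilon},\frac{tm}{\epsilon^2U}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\xi$ with the following property. Let $0<\epsilon<1$, and suppose that $n>m$ or
\[
n\ge\xi\Big(t\ln m+\min\Big\{Q,\ \frac{tm\Delta}{\epsilon^2F}\Big\}\Big).
\]
Then, from any seed, \textsf{SW} satisfies $\Pr\big((1-\epsilon)d_i\le\hat d_i\le(1+\epsilon)d_i\big)\ge9/10$. The median of $O(\ln(2/\delta))$ independent runs succeeds with probability at least $1-\delta$.
\end{theorem}

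The proof is in Appendix B. The term $Q_1$ pays for the copies of type $i$. The terms $Q_2$ and $Q_3$ pay for the triads with one blue edge and with several. The term $Q_4$ pays for putting exact counts and sample averages on one scale.

\subsection{Comparison with the Node-by-node Walk}
Theorem 3 of \cite{jiao} requires $n\gtrsim\frac H\Lambda\frac{\tau}{\epsilon^2}\ln\frac{\|\phi\|_\pi}{\delta}$, where $\tau$ is the mixing time of a chain on triples of nodes. The stationary distribution and coefficients given there yield $H\ge2m\Delta$ and $\Lambda\le12F$. From a fixed initial state they also yield $\|\phi\|_\pi\ge2m$. Lemma \ref{lem:tau} shows $t\le16\tau/3$. That threshold is therefore at least of order $tm\Delta\ln m/(\epsilon^2F)$.

Since $F\le2m\Delta$, Theorem \ref{thm:upper} is never worse at a fixed confidence level, up to a constant. The gain can be polynomial even at constant $\epsilon$. If $t,r=O(1)$ and $\Delta,F=\Theta(m)$, the earlier threshold has order at least $m\ln m$, whereas $Q=O(\sqrt m)$.

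\section{Minimum Sampling Budget}\label{sec:lower}
We now treat $m,t,r,F\ge1$ as parameters. Let $\mathcal N_i(m,t,r,F)$ be the class of networks with at most $m$ blue edges, relaxation time at most $t$, red degree at most $r$, and at least $F$ copies of type $i$. Call the parameters \emph{admissible} if
\[
F\le rm,\qquad F\le m^2,\qquad\text{and}\quad F\le m^{3/2}\ \text{ when } s=3 .
\]
Up to constant factors, every network meets the first condition when type $i$ has a red edge, meets the second when $s\ge2$ or $r\le m$, and meets the third. This follows from Lemma \ref{lem:load} with $E'=\mathcal E_B$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\epsilon_0>0$ and $c_0\ge1$ with the following property. Let $i$ be any of the fourteen types, let $0<\epsilon\le\epsilon_0$, and let the parameters be admissible with $m\ge\epsilon_0^{-2}$. Suppose that a crawler estimates $d_i$ to relative error $\epsilon$ with probability $9/10$, from every seed of every network in $\mathcal N_i(c_0m,c_0t,c_0r,F)$. Then its cost on this class is at least $\min\{m,Q\}/c_0$.
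\end{theorem}

The proof is in Appendix C. The quantity $Q$ is nondecreasing in $m,t,r$ and nonincreasing in $F$, and scaling these by constants changes it by a constant factor. Also $Q_3\ge t\ln m$ when $F\le m^2/\ln^2m$. Under this last condition the two theorems show that the query complexity of the class is
\[
\Theta\big(\min\{m,Q\}\big).
\]
Without the condition, the bounds differ only by the additive burn-in $t\ln m$.

For $i=6$ and $F\le m$, the hard networks for $Q_1$ and $Q_3$ have no red edges. So the triangle concentration of an ordinary single-layer graph has crawling complexity $\Theta(\min\{m,\ tm/(\epsilon^2F)^{2/3}+t\sqrt m/\epsilon\})$ in that range.

\section{Conclusion}\label{sec:concl}
We have determined, up to a constant factor and an additive burn-in, how many queries are needed to estimate each 3-node graphlet concentration in a restricted two-layer network with admissible parameters. A short survey followed by a second walk attains the optimum.

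Our lower bound does not cover types 1 and 6 when $F$ far exceeds $rm$, nor types with one blue edge when $F$ far exceeds $m^2$. We do not claim that the factor $\ln(2/\delta)$ is optimal. Finally, we count queries and not the time spent reading the returned lists, and we have not evaluated the algorithm experimentally.

\begin{thebibliography}{99}
\bibitem{jiao} S.~Jiao, Z.~Xue, X.~Chen, and Y.~Xu, ``Sampling graphlets of multi-layer networks: A restricted random walk approach,'' arXiv:2001.07136, 2020.
\bibitem{chen16} X.~Chen, Y.~Li, P.~Wang, and J.~C.~S. Lui, ``A general framework for estimating graphlet statistics via random walk,'' \emph{Proc. VLDB Endowment}, vol.~10, no.~3, 2016.
\bibitem{chenlui} X.~Chen and J.~C.~S. Lui, ``Mining graphlet counts in online social networks,'' \emph{ACM Trans. Knowledge Discovery from Data}, vol.~12, no.~4, 2018.
\bibitem{bera} S.~K. Bera and C.~Seshadhri, ``How to count triangles, without seeing the whole graph,'' in \emph{KDD}, 2020.
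\bibitem{survey} A.~Gupta, A.~Khan, A.~Kumbhar, and M.~Prabhu, ``Triangle counting in sublinear settings,'' arXiv:2612.08636, 2026.
\bibitem{tetek} J.~T\v{e}tek and M.~Thorup, ``Edge sampling and graph parameter estimation via vertex neighborhood accesses,'' in \emph{STOC}, 2022; arXiv:2107.03821.
\bibitem{beretta} L.~Beretta and J.~T\v{e}tek, ``Better sum estimation via weighted sampling,'' \emph{ACM Trans. Algorithms}, 2024.
\bibitem{fan} C.~Fan and W.~Shin, ``The matching number characterizes the query complexity of edge counting and degree moment estimation,'' arXiv:2610.14604, 2026.
\bibitem{kmpv} J.~Kallaugher, A.~McGregor, E.~Price, and S.~Vorotnikova, ``The complexity of counting cycles in the adjacency list streaming model,'' in \emph{PODS}, 2019.
\bibitem{chiba} N.~Chiba and T.~Nishizeki, ``Arboricity and subgraph listing algorithms,'' \emph{SIAM J. Computing}, vol.~14, no.~1, 1985.
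\bibitem{ch} F.~Chierichetti and S.~Haddadan, ``On the complexity of sampling vertices uniformly from a graph,'' arXiv:1710.08815, 2017.
\bibitem{bop} A.~Ben-Hamou, R.~I. Oliveira, and Y.~Peres, ``Estimating graph parameters with random walks,'' arXiv:1709.00869, 2017.
\bibitem{jstv} M.~Jerrum, J.-B. Son, P.~Tetali, and E.~Vigoda, ``Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains,'' \emph{Ann. Applied Probability}, vol.~14, no.~4, 2004.
\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. AMS}, vol.~43, no.~4, 2006.
\bibitem{friedman} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Memoirs AMS}, vol.~195, no.~910, 2008.
\end{thebibliography}

\section*{Appendix}
\subsection*{A: Random Walk Estimates}

\begin{lemma}\label{lem:walk}
Let $e_1,\dots,e_n$ be sampled by a stationary lazy walk. Let $Y_l=y(e_l,\omega_l)$, where the $\omega_l$ are i.i.d.\ and independent of the walk. Then $\Var(\sum_lY_l)\le3tn\,\E Y_1^2$.
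\end{lemma}
\begin{IEEEproof}
Let $P$ be the transition matrix, and let $v_l$ be the node at which $e_l$ is sampled. Put $f(v)=\E[Y_1-\E Y_1\mid v_2=v]$ and $g(v)=\E[Y_1-\E Y_1\mid v_1=v]$. Under the stationary law both have mean zero and squared norm at most $\Var Y_1$. The matrix $P$ is reversible with nonnegative spectrum, so for $d\ge1$,
\[
\operatorname{Cov}(Y_l,Y_{l+d})=\langle f,P^{d-1}g\rangle\le(1-1/t)^{d-1}\Var Y_1 .
\]
Summing gives $\Var(\sum_l Y_l)\le n(1+2t)\Var Y_1$.
\end{IEEEproof}

\begin{lemma}\label{lem:tau}
If the node-by-node chain of \cite{jiao} is within total variation distance $1/8$ of stationarity after $\tau$ steps from every state, then $t\le16\tau/3$.
\end{lemma}
\begin{IEEEproof}
Let $f$ be a second eigenfunction of the non-lazy blue walk, whose eigenvalue is $1-2/t$. Scale it so that $\max f-\min f=1$. It takes both signs, so $\|f\|_\infty\le1$. For a state of the chain, let $g$ be the value of $f$ at its latest blue node.

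A transition either keeps that node or replaces it by a uniform blue neighbor. So the transition operator $\tilde P$ satisfies $\|\tilde Pg-g\|_\infty\le2/t$, and hence $\|\tilde P^\tau g-g\|_\infty\le2\tau/t$. Mixing gives $\max\tilde P^\tau g-\min\tilde P^\tau g\le1/4$. Therefore $1-4\tau/t\le1/4$.
\end{IEEEproof}

\subsection*{B: Error Bound}
We assume that line 1 does not stop the algorithm, since otherwise the output is exact. Put $u=tm/n\ge1$ and $\sigma_j=\sum_{T\in C_j}\ell(T)$.

\begin{lemma}\label{lem:load}
For $1\le j\le14$ we have $\sigma_j\le2\Delta|C_j|$ and $\sigma_j\le2|C_j|^{1+1/s_j}$. If type $j$ has a red edge, then $\sigma_j\le6r|C_j|$. If $K$ copies of type $j$ have all their blue edges in a set $E'$, then $K^2\le\sigma_j|E'|$.
\end{lemma}
\begin{IEEEproof}
Write $c=c_j$ and $G=|C_j|$, so that $\sum_ec(e)=s_jG$. The first bound follows from $c(e)\le2\Delta$, and the second is trivial for $s_j=1$. For $s_j=2$, let $e,f$ be the blue edges of $T$. By Cauchy--Schwarz,
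\begin{equation}\label{eq:pairs}
\sigma_j\le\sum_T\sqrt{c(e)c(f)}\le\Big(G\cdot\tfrac12\big(\textstyle\sum_ec(e)\big)^2\Big)^{1/2}=\sqrt2\,G^{3/2}.
\end{equation}
For $s_j=3$, let $M$ be the symmetric matrix with entries $\sqrt{c(vw)}$ on blue edges and zero elsewhere. Then
\[
\sum_T\ell(T)^{3/2}\le\tfrac16\operatorname{tr}M^3\le\tfrac16(\operatorname{tr}M^2)^{3/2}=\tfrac16(6G)^{3/2},
\]
and H\"older's inequality gives $\sigma_j\le6^{1/3}G^{4/3}$.

Suppose the type has a red edge. Each copy $T$ then has a blue edge $e_T$ such that a \emph{different} pair of its nodes is joined in red. For $s_j=1$ this follows from connectivity, and for $s_j\ge2$ there are at least two blue edges to choose from. The third node is a red neighbor of an end of $e_T$, so an edge serves as $e_T$ for at most $2r$ copies. Thus $\sigma_j\le\sum_Tc(e_T)\le2r\sum_ec(e)\le6rG$.

Finally, summing over the $K$ copies gives $\sum_T1/\ell(T)\le\sum_T\sum_{e\in T}1/c(e)\le|E'|$. Cauchy--Schwarz yields the last claim.
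\end{IEEEproof}

Define $\Phi_j=K_j^2/|A|+\sigma_j'$. Lemma \ref{lem:load} gives $\Phi_j\le2\sigma_j$ for $j\ge1$. For $j=0$ we have $K_0\le\min\{\Delta|A|,|A|^2\}$ and $\max_vb_v\le\min\{\Delta,2\sqrt{|C_0|}\}$. Hence
\begin{equation}\label{eq:det}
\Phi_j\lesssim\Delta|C_j|\ \text{ for all }j,\qquad \Phi_j\lesssim|C_j|^{3/2}\ \text{ if }j=0\text{ or }s_j\ge2 .
\end{equation}

The next lemma is the source of the improved dependence on $\epsilon$. It shows that the unsettled load shrinks as the budget grows.

\begin{lemma}\label{lem:survey}
If the survey walk is stationary, then $\Pr(v\notin S)\le3u/b_v$ for all $v\in\mathcal V_B$, and $\E\sigma_0'\le3u|C_0|$. For $s_j\ge2$,
\[
\E\sigma'_j\lesssim|C_j|\,\big(u+|C_j|/n\big)^{1/(s_j-1)}.
\]
\end{lemma}
\begin{IEEEproof}
The number of sampled edges at $v$ has mean $\mu=nb_v/m$. By Lemma \ref{lem:walk} its variance is at most $3t\mu$. It therefore vanishes with probability at most $3t/\mu=3u/b_v$, which proves the first two claims.

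Fix a type with $s_j\ge2$, put $G=|C_j|$ and $\beta=1/(s_j-1)$, and let $c(x)$ be the number of copies containing the item $x$. Then $\sum_xc(x)\le3G$. An item and an opposite edge determine the copy, so exactly $c(x)$ edges vote for $x$. Thus $N_x$ has mean $\mu_x=nc(x)/m$ and variance at most $3t\mu_x$. The total $N=\sum_yN_y$ has mean at most $3nG/m$.

If $x$ is not selected, then $N_x\le\mu_x/2$ or $N\ge n\mu_x/2$. The inequalities of Chebyshev and Markov give
\[
\Pr(x\text{ is not selected})\le\min\{1,\theta/c(x)\}\le(\theta/c(x))^\beta,\qquad\text{where }\theta=12u+6G/n .
\]
Next, $\sum_{T\ni x}\ell(T)\le\sqrt2\,c(x)^{1+\beta}$. For $s_j=2$ this holds because $\ell(T)\le c(x)$. For $s_j=3$, the copies at the node $x$ are distinct pairs of edges at $x$, and $\sum_{e\ni x}c_j(e)=2c(x)$, so the computation (\ref{eq:pairs}) applies with $c(x)$ in place of $G$.

Every unsettled copy has an unselected item. Consequently $\E\sigma_j'\le\sqrt2\,\theta^\beta\sum_xc(x)\le3\sqrt2\,\theta^\beta G$.
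\end{IEEEproof}

When type $i$ is frequent, the survey sees far more than $n$ edges.

\begin{lemma}\label{lem:volume}
Suppose that $s\ge2$, $u^2\le10^{-7}F$, and the survey walk is stationary. Then $1/|A|\lesssim u/F+\sigma_i/F^2$ with probability at least $0.98$.
\end{lemma}
\begin{IEEEproof}
Call $v$ \emph{light} if $b_v\le600u$, and let $E'$ be the set of blue edges with an end that is not light.

Suppose first that at least half the copies of type $i$ have all their blue edges in $E'$. Then $|E'|\ge F^2/(4\sigma_i)$ by Lemma \ref{lem:load}. By Lemma \ref{lem:survey}, each edge of $E'$ lies outside $A$ with probability at most $1/200$. Markov's inequality gives $|A|\ge|E'|/2$ with probability at least $0.99$.

Otherwise at least half the copies have a blue edge with two light ends. Since $s\ge2$, each such copy contains a wedge centered at a light node, and distinct copies give distinct wedges. So $W:=\sum b_v^2\ge F$, where all sums in this paragraph run over light nodes. Let $J_v$ be the number of sampled edges at $v$, and put $X=\sum b_vJ_v$. Then $\E X=nW/m$. One step adds at most $1200u$ to $X$, so Lemma \ref{lem:walk} gives $\Var X/(\E X)^2\le3600u^2/W$. Hence $X\ge\E X/2$ with probability at least $0.99$. Also $\E J_v\le600t$, which gives $\E J_v^2\le603t\,\E J_v$. Hence $\sum b_vJ_v^2\lesssim t\,\E X$ with probability at least $0.99$. On both events, Cauchy--Schwarz gives
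\[
2|A|\ge\sum_{v:J_v>0}b_v\ge\frac{X^2}{\sum b_vJ_v^2}\gtrsim\frac{\E X}{t}=\frac Wu\ge\frac Fu .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
After the discarded steps, each walk is within total variation distance $\sqrt{2m}\,e^{-n/t}\le0.01$ of stationarity. At a cost of $0.02$ in probability, we may take both walks to be stationary. By (\ref{eq:moments}) and Lemma \ref{lem:walk},
\begin{equation}\label{eq:mse}
\E\big[(m\hat\rho_j-|C_j|)^2\mid S\big]\le6u\Phi_j .
\end{equation}
Put $\zeta=\epsilon^2/\xi$. We will find an event $\mathcal A$, determined by $S$ and of probability at least $0.98$, such that
\begin{equation}\label{eq:goal}
\E[\mathbb I_{\mathcal A}u\Phi_i]\lesssim\zeta F^2,\qquad
\E[\mathbb I_{\mathcal A}u\Phi_j]\lesssim\zeta|C|^2\ \text{ for each $j$ that appears in (\ref{eq:total})}.
\end{equation}
This suffices. By (\ref{eq:mse}) and Chebyshev's inequality, except with probability $0.02+O(1/\xi)$, the error of $m\hat\rho_i$ is at most $\epsilon F/3$ and the error of each such $m\hat\rho_j$ is at most $\epsilon|C|/39$. The absolute values of the coefficients in (\ref{eq:total}) sum to $13$. So the numerator and denominator of (\ref{eq:d}) both have relative error at most $\epsilon/3$, and their ratio has relative error at most $\epsilon$. For large $\xi$ the total failure probability is below $1/10$. The claim about the median follows from Hoeffding's inequality.

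If $n\ge\xi tm\Delta/(\epsilon^2F)$, then (\ref{eq:goal}) follows at once from (\ref{eq:det}). Now let $n\ge\xi Q$. Then
\[
u\,\kappa(\epsilon^2F)\le\zeta F,\qquad ur\le\zeta D,\qquad u^2\le\zeta D,\qquad \min\{u/n,\ u/U\}\le\zeta .
\]
If $D=m$, then $u/n=u^2/(tm)\le\zeta$. So one of the following cases holds:
\begin{itemize}
\item Case I: $u/n\le\zeta$.
\item Case II: $D=F$, $s=1$ and $u\le\zeta\sqrt F$.
\item Case III: $D=F$, $s\ge2$ and $u\,\kappa(F)\le\zeta F$.
\end{itemize}
In Case III let $\mathcal A$ be the event of Lemma \ref{lem:volume}. Otherwise let it be the sure event. Lemma \ref{lem:load} gives $\sigma_i\le6\kappa(F)F$. Together with $|A|\ge n$, this shows that $u/|A|\lesssim\zeta$ on $\mathcal A$ in Cases I and III. In those cases we also get $1/n\le u/m\lesssim\zeta$, because $|A|\le m$.

\emph{The numerator.} If type $i$ has a red edge and $\kappa(\epsilon^2F)=r$, then $u\Phi_i\le12urF\lesssim\zeta F^2$. Otherwise $\kappa(\epsilon^2F)=(\epsilon^2F)^{1/s}$. Then $s\ge2$, because $s=1$ would give $n\ge\xi Q_1>m$. In Case III we have $u\Phi_i\le12u\,\kappa(F)F\lesssim\zeta F^2$. In Case I, Lemma \ref{lem:survey} gives
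\[
\E[u\Phi_i]\lesssim u^{s/(s-1)}F+uF^2/n ,
\]
where for $s=3$ we used $\sqrt{F/n}\le\sqrt u+F/n$. The bound $n\ge\xi Q_1$ implies $u^{s/(s-1)}\le\zeta F$, so both terms are at most $\zeta F^2$.

\emph{The denominator.} If $s_j=1$, then $u\Phi_j\le12ur|C|\lesssim\zeta|C|^2$, because $D\le6|C|$. Now let $j=0$ or $s_j=3$. In Case II, (\ref{eq:det}) gives $u\Phi_j\lesssim u|C|^{3/2}\le\zeta|C|^2$. In Cases I and III we have $uK_j^2/|A|\lesssim\zeta|C|^2$ on $\mathcal A$. Lemma \ref{lem:survey} and the inequality $u\sqrt y\le u^2+y$ give
\[
\E[u\sigma_j']\lesssim u^2|C|+|C|^2/n\lesssim\zeta|C|^2 .
\]
This proves (\ref{eq:goal}).
\end{IEEEproof}

\subsection*{C: Lower Bound}
Let $q$ be the cost of the crawler on the class. On networks outside the class we stop it after $q$ queries. We may round $t$ down to an integer.

If $\epsilon<m^{-1/2}$, we raise $\epsilon$ to $m^{-1/2}$, after which $Q_3\ge m$ or $Q_2\ge m$. If then $F<\epsilon^{-2}$, we raise $F$ to $\epsilon^{-2}\le m$, after which $Q_1\ge m$. These changes only make the task easier. So we may assume $\epsilon^2m\ge1$ and $\epsilon^2F\ge1$. Admissibility gives $r\ge D/m$, and hence $Q_2\ge t/\epsilon^2$.

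A graph has relaxation time at most $t_0$ exactly when every $f$ satisfies
\[
\min_\mu\sum_vb_v(f(v)-\mu)^2\le\frac{t_0}2\,\mathcal D(f),\qquad\text{where }\mathcal D(f)=\sum_{\text{edges }xy}(f(x)-f(y))^2 .
\]
We need a simple decomposition bound of the kind studied in \cite{jstv}.

\begin{lemma}\label{lem:join}
Let $X_0,X_1,\dots$ be disjoint graphs with $m_l\ge1$ edges and relaxation times $O(1)$, and let $l(x)$ be the index of the graph containing $x$. Add new edges so that no degree more than doubles. Suppose that $\theta\ge1$ and that all real numbers $\mu_l$ satisfy
\begin{equation}\label{eq:quot}
\min_\mu\sum_lm_l(\mu_l-\mu)^2\le\theta\sum_{\text{new }xy}(\mu_{l(x)}-\mu_{l(y)})^2 .
\end{equation}
Then the resulting graph has relaxation time $O(\theta)$. Condition (\ref{eq:quot}) holds if every $X_l$ with $l\ge1$ has at least $m_l/\theta$ new edges to $X_0$.
\end{lemma}
\begin{IEEEproof}
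Given $f$, let $\mu_l$ be its mean on $X_l$ weighted by the old degrees $b_v$. Then $W:=\sum_vb_v(f(v)-\mu_{l(v)})^2\lesssim\mathcal D(f)$. A node $v$ meets at most $b_v$ new edges, so the sum on the right of (\ref{eq:quot}) is at most $3(W+\mathcal D(f))$. With the new degrees as weights, the sum of $(f(v)-\mu)^2$ is at most $2W+4\sum_lm_l(\mu_l-\mu)^2$. For the best $\mu$ this is $O(\theta\mathcal D(f))$. For the last claim, take $\mu=\mu_0$.
\end{IEEEproof}

\noindent\textbf{Frames and Links.}
An edge is \emph{neutral} if it is blue only (when $i\ne1$) or both blue and red (when $i=1$). A path of two neutral edges is never of type $i$.

A \emph{frame} is a cubic expander in which each edge is replaced by a path of four neutral edges. The midpoints of these paths are its \emph{ports}. Cubic graphs with edge expansion bounded below exist at every size up to a constant factor \cite{hlw}, and subdividing changes the expansion by a constant factor. By Cheeger's inequality, for each $N\ge1$ there is a frame with at least $N$ ports, $O(N)$ edges and relaxation time $O(1)$.

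Each port will receive at most one further edge. A \emph{link} is a neutral edge between two unused ports. It creates exactly four triads, all neutral paths, and changes no other triad.

\noindent\textbf{Pieces and Clusters.}
Take a type with $s'$ blue edges and an integer $k\ge1$. A \emph{piece} is obtained from one copy by replacing $s'$ of its nodes with classes of $k$ nonadjacent twins. We replace the node off the blue edge if $s'=1$, the two ends of the blue path if $s'=2$, and all nodes if $s'=3$. The piece has $s'k^{s'-1}$ blue edges and at least $k^{s'}$ copies of its type. Its blue graph is an edge, a star or a balanced complete tripartite graph, so its relaxation time is $O(1)$.

A \emph{$(k,g)$-cluster} consists of $g$ such pieces and a frame with $\Theta(gk^{s'-1})$ ports, at least $6gk^{s'-1}$ in number. Each piece is joined to $k^{s'-1}$ ports by neutral edges. These edges start at an end of the blue edge if $s'=1$, and are spread evenly over one twin class otherwise. The cluster has:
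\begin{itemize}
\item relaxation time $O(1)$, by Lemma \ref{lem:join};
\item $O(gk^{s'-1})$ blue edges, and at least $5gk^{s'-1}$ unused ports;
\item all degrees $O(k)$, and hence $O(gk^{s'})$ triads, at least $gk^{s'}$ of them of its own type;
\item red degree $O(1)$ if its type has no red edge. (When $i=1$ we use only $s'\le2$, so each node meets $O(1)$ neutral edges.)
\end{itemize}

We use two auxiliary types, called \emph{foils}. The \emph{blue foil} is type 1, and is used only when $i\ne1$. The \emph{red foil} is the path with one neutral edge and one red-only edge, and is used only when $s\ge2$. A foil cluster contains only neutral paths and copies of its own type, so it has no copy of type $i$.

\noindent\textbf{Reduction to Testing.}
Each hard network has one fixed cluster and $h$ identical variable clusters, where $h$ is close to a value $h_0$. There are two patterns:
\begin{itemize}
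\item (P1) The variable clusters have type $i$ and the fixed cluster is a foil.
\item (P2) The fixed cluster has type $i$ and the variable clusters are foils.
\end{itemize}
In both constructions below, $|C_i|=\alpha_0+\alpha_1h$ and $|C|=\beta_0+\beta_1h$ with deterministic coefficients. In (P1) we will have $\alpha_0=0$ and $\beta_1h_0\lesssim\beta_0$. In (P2) we will have $\alpha_1=0$ and $\beta_0\lesssim\beta_1h_0$.

The derivative of $\ln d_i$ with respect to $\ln h$ is $\beta_0/|C|$ in (P1) and $-\beta_1h/|C|$ in (P2). It is therefore bounded away from zero on $[h_0/2,3h_0]$. Put $\eta=\gamma\epsilon$ for a large absolute constant $\gamma\ge30$, and take $\epsilon_0\le1/\gamma$. An estimate with relative error $\epsilon$ then separates two ranges of $h$ in this interval that differ by a factor $1+\eta/4$.

If a test distinguishes two distributions with both error probabilities at most $0.12$, Pinsker's inequality shows that the Kullback--Leibler (KL) divergence between its transcripts exceeds $1$. We bound that divergence by the chain rule and the inequality $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$.

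\begin{lemma}\label{lem:slots}
Put $R=F$ in (P1) and $R=D$ in (P2). Let the variable type have $s'$ blue edges. Let $k$ be a positive integer with $R/(2m)\le k\le(\epsilon^2R)^{1/s'}$, and with $k\le r$ if that type has a red edge. Then $q\gtrsim\min\{m,\ tmk/(\epsilon^2R)\}$.
\end{lemma}
\begin{IEEEproof}
In (P1) the fixed type is the blue foil if $i\ne1$ and the red foil if $i=1$. Let the fixed type have $s''$ blue edges. The fixed cluster has parameters $k_0=\lceil F/m\rceil\le2r$ and $g_0=\lceil F/k_0^{s''}\rceil$. Admissibility gives $k_0^{s''-1}\le4m$ and $k_0^{s''}\le8F$. So this cluster has $O(m)$ blue edges and $O(F)$ triads, at least $F$ of them of its own type.

The variable clusters are $(k,g)$-clusters. We set
\[
g=\max\Big\{1,\Big\lfloor\min\Big\{\frac t{k^{s'-1}},\frac{\epsilon^2R}{k^{s'}}\Big\}\Big\rfloor\Big\},\qquad
w=\Big\lceil\frac{gk^{s'-1}}t\Big\rceil,\qquad h_0=\frac{2R}{gk^{s'}},\qquad L=\Big\lceil\frac{16m}w\Big\rceil .
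\]
Then $\epsilon^2h_0\ge2$ and $h_0w\le h_0gk^{s'-1}\le4m$. Hence $p:=h_0/L\le1/4$ and $Lw=O(m)$.

Take a main frame with $\Theta(m)$ ports, and put the seed in it. Attach the fixed cluster to it by $g_0k_0^{s''-1}$ links. Reserve $L$ disjoint \emph{slots} of $w$ further ports each. An occupied slot is attached by $w$ links to its own variable cluster, whose labels are fixed in advance. Occupy the slots independently, with probability $p$ under one hypothesis and $(1+\eta)p$ under the other.

By Chebyshev's inequality, the number $h$ of occupied slots is within $\eta h_0/3$ of its mean except with probability $18/(\eta^2h_0)\le0.01$. The two resulting ranges lie in $[h_0/2,3h_0]$ and differ by a factor at least $1+\eta/4$. In these ranges the network has $O(m)$ blue edges, red degree $O(r)$ and at least $F$ copies of type $i$. Its relaxation time is $O(t)$ by Lemma \ref{lem:join}. Moreover $F\le\beta_0\lesssim D$ and $\beta_1h_0=\Theta(R)$, as the reduction requires. So the crawler distinguishes the hypotheses with error probabilities at most $0.11$.

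The answer to a query depends on the occupancy of at most one slot. The divergence is therefore at most $2q\eta^2p$, which gives
\[
q\gtrsim\frac1{\epsilon^2p}\gtrsim\frac{mgk^{s'}}{\epsilon^2Rw}.
\]
If $k^{s'-1}>t$, then $g=1$ and $w\le2k^{s'-1}/t$. Otherwise $w=1$, and $g$ is at least half the minimum in its definition. The claim follows in both cases.
\end{IEEEproof}

The second construction hides the size of the network.

\begin{lemma}\label{lem:cells}
Suppose that $F\ge m$ and $t\le\epsilon^2m$, and that $s=1$ or $i\in\{1,6\}$. Then $q\gtrsim\min\{m,Q_4\}$.
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} The fixed cluster is a $(\lceil F^{1/3}\rceil,1)$-cluster of type 6 if $i=6$, and a $(\lceil F^{1/2}\rceil,1)$-cluster of type 1 otherwise. It has $\Theta(U)$ blue edges, where $U\le m$ by admissibility. It has $O(F)$ triads, at least $F$ of them of its own type, and it contains the seed.

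The variable clusters, called \emph{cells}, are $(\lceil F/m\rceil,t)$-clusters. They have type $i$ if $s=1$, which is pattern (P1). Otherwise they are red foils, which is pattern (P2). Each has $\Theta(t)$ blue edges. Their number $h$ is $h_0=\lceil16m/t\rceil$ or $h_1=\lceil(1+\eta)h_0\rceil$. Since $h_0\ge16\epsilon^{-2}$, we have $h_1\le(1+2\eta)h_0$. Put $w=\lceil U/t\rceil\le h_0/8$.

The cells have names in $\{1,\dots,3h_0\}$. The names $1,\dots,w$ are always used, and the other $h-w$ form a uniformly random subset of the rest. A node is labeled by the name of its cell and its position in the cell. In each cell reserve four groups of $t$ ports, indexed by $(\nu,\pm)$ with $\nu\in\{1,2\}$. In each group choose an independent uniform port, called its \emph{door}.

Let $\psi_1,\psi_2$ be independent uniform permutations of the used names. Link door $(\nu,+)$ of each cell $x$ to door $(\nu,-)$ of cell $\psi_\nu(x)$. Also link one further fixed port of each of the cells $1,\dots,w$ to the fixed cluster. The network has $O(m)$ blue edges, red degree $O(r)$ and at least $F$ copies of type $i$. Both $\beta_0$ and $\beta_1h_0$ are $\Theta(F)$.

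\emph{Relaxation time.} Friedman's theorem \cite{friedman} states that the 4-regular multigraph defined by two uniform permutations of $h$ points has second eigenvalue at most $2\sqrt3+o(1)$ with probability tending to $1$. For small $\epsilon_0$ this eigenvalue is thus at most $3.5$ with probability at least $0.99$. On that event, any numbers $\mu_x$ on the cells, with average $\bar\mu$, satisfy
\[
\sum_x(\mu_x-\bar\mu)^2\le2\sum_{\nu,x}(\mu_x-\mu_{\psi_\nu(x)})^2 .
\]
For a number $\mu_*$ on the fixed cluster, we have
\[
U(\mu_*-\bar\mu)^2\le2t\sum_{x\le w}\big((\mu_*-\mu_x)^2+(\mu_x-\bar\mu)^2\big).
\]
So (\ref{eq:quot}) holds with $\theta=O(t)$, and the relaxation time is $O(t)$.

\emph{Simulation.} Consider a player who knows the names $1,\dots,w$ and may ask for $\psi_\nu^{\pm1}(x)$ at any known name $x$. The player can simulate the crawler by drawing the doors privately. A question is needed only when the crawler queries a door whose link it has not yet seen.

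Given the crawler's view, an unseen door is uniform among the unqueried ports of its group. While fewer than $t/2$ ports of the group have been queried, a query finds the door with probability at most $2/t$. At most $2q/t$ groups ever have $t/2$ ports queried. So the expected number of questions is at most $4q/t$. Stopping the player at $q'=400q/t$ questions yields a test with error probabilities at most $0.12$.

\emph{Divergence.} If $q'>h_0/8$, then $q\gtrsim m$ and we are done. Otherwise the number $z$ of known names is always at most $w+q'\le h_0/4$. Suppose that $y\le z$ values of $\psi_\nu$ are known. A new question about $\psi_\nu$ or its inverse returns a known name with probability $p_h=(z-y)/(h-y)$. Given whether the answer is a known name, its distribution does not depend on $h$.

We have $p_{h_1}\le p_{h_0}\le z/h_0$ and $p_{h_0}\le(1+3\eta)p_{h_1}$. Each question therefore contributes at most $12\eta^2z/h_0$ to the divergence, and so $12\eta^2q'(q'+w)\ge h_0$. It follows that
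\[
q\gtrsim t\min\Big\{\frac{\sqrt{h_0}}\epsilon,\frac{h_0}{\epsilon^2w}\Big\}\gtrsim\min\Big\{\frac{\sqrt{tm}}\epsilon,\ \frac{tm}{\epsilon^2U},\ m\Big\}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove $q\gtrsim\min\{m,Q_a\}$ for $a=1,2,3,4$. We apply Lemma \ref{lem:slots} with $k=\lfloor y\rfloor$ in three ways:
\begin{enumerate}
\item Pattern (P1) with $y=\kappa(\epsilon^2F)$ gives $\min\{m,Q_1\}$.
\item If $s\ge2$, pattern (P2) with the red foil and $y=\min\{r,\epsilon^2D\}$ gives $\min\{m,Q_2\}$.
\item If $i\ne1$, pattern (P2) with the blue foil and $y=\epsilon\sqrt D$ gives $\min\{m,Q_3\}$.
\end{enumerate}
In each of them $y\ge1$, and the lemma applies whenever $y\ge R/m$.

This condition always holds in 2). It also holds in 1) when $s=1$, and in that case $\min\{m,Q_1\}\ge\min\{m,Q_2\}$. Thus $q\gtrsim\min\{m,Q_2\}$ for every type. If $y<R/m$ in 1) or 3), the corresponding term $tmy/(\epsilon^2R)$ is less than $t/\epsilon^2\le Q_2$, so it is already covered. If $i=1$, then $Q_3\le Q_1$. This settles $a=1,2,3$.

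It remains to treat $Q_4$. If $F<m$, then $Q_4\le Q_3$. If $t>\epsilon^2m$, then $Q_2\ge m$. If $s\ge2$ and type $i$ has a red edge, then $U\ge D/r$ and so $Q_4\le Q_2$. Lemma \ref{lem:cells} covers all other cases.
\end{IEEEproof}

\end{document}
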